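# The Exact Power of Gradient Descent on Fully Connected Networks with Random Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can emulate any efficient learning algorithm when the network is wired and initialized by hand. Fully connected networks with Gaussian initialization are more limited, because their training is equivariant under rotations of the input and negation of the label. The resulting lower bounds are known to be tight for weak learning. In this work, we prove that symmetry is the *only* obstacle. We construct one activation function for which noisy gradient descent, run with a constant step size on a Gaussian-initialized multilayer perceptron, matches every efficient statistical query learner that tolerates these symmetries and a small perturbation of the input. With one example per step, it matches every efficient sample-based learner of this kind. On the Boolean hypercube, this yields an exact characterization of *strong* learnability by fully connected networks. The activation function is artificial, but all hyperparameters are polynomial and none depends on the learning problem.

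## 1 Introduction

Neural networks trained by gradient methods are a universal learning paradigm. Stochastic gradient descent (SGD) can emulate any polynomial-time learner [Abbe and Sandon, 2020], and gradient descent with limited precision can emulate any polynomial-time statistical query (SQ) learner [Abbe et al., 2021b]. However, these results start from a network that already contains the emulated algorithm, with specially wired modules and individually assigned weights.

Abbe and Boix-Adserà [2022] therefore asked what remains of universality for regular architectures and initializations. Training a fully connected network from a Gaussian initialization is equivariant under rotations [Ng, 2004; Li et al., 2021]. Such a network learns a function only if it learns the whole orbit of that function. This gives superpolynomial lower bounds for noisy gradient descent, for every activation function.

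For *weak* learning, Abbe and Boix-Adserà match their lower bounds by random features. Random features do not reach what general algorithms can learn to high accuracy. It thus remained open which functions fully connected networks can learn *strongly*, and whether random initialization has a cost beyond its symmetry.

In this paper, we settle both questions in the setting of those lower bounds, where the activation function is unrestricted. Our contributions are as follows:

- We prove that noisy gradient descent on Gaussian-initialized multilayer perceptrons is universal for SQ learning, up to symmetry. All layers are trained at one constant step size, with polynomial precision and one fixed activation function.
- We prove the corresponding statement for SGD and sample-based learning.
- We show that a class of Boolean functions is strongly learnable by such networks under the uniform distribution if and only if its orbit under signed permutations and negation is efficiently learnable, from statistical queries in the first case and from examples in the second.

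All proofs are given in the appendix.

## 2 Learning with Fully Connected Networks

We consider distributions $\mathcal D$ of pairs $(x,y)$ with $x\in\mathbb R^n$, $\|x\|=\sqrt n$ and $y\in\{\pm1\}$. This includes all labelled distributions on $\{\pm1\}^n$.

### 2.1 Networks and Training

A multilayer perceptron with $L$ hidden layers of width $N$ computes
$$u^0=x,\qquad z^\ell=W^\ell u^{\ell-1}+b^\ell,\qquad u^\ell=\sigma(z^\ell),\qquad f_\theta(x)=\langle a,u^L\rangle .$$
All parameters are initialized independently. Weights, including $a$, are centered Gaussians of variance $1/\text{fan-in}$, and biases are drawn from $\mathcal N(0,B^2)$. Training consists of $T$ steps
$$\theta_{t+1}=\theta_t-\eta\,\mathbb E_t\Big[\operatorname{clip}_R\nabla_\theta\tfrac12(f_{\theta_t}(x)-y)^2\Big]+\mathcal N(0,\tau^2I),$$
where $\operatorname{clip}_R$ projects onto the Euclidean ball of radius $R$. In **GD**, $\mathbb E_t$ is the expectation over $\mathcal D$. In **SGD**, it is evaluation at one fresh example. GD is the noisy gradient descent of Abbe and Boix-Adserà [2022], except that we clip the gradient of the loss, where they clip that of the network.

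The error of a network is $\operatorname{err}(f)=\Pr_{\mathcal D}(|f(x)-y|>1/2)$.

### 2.2 General Learners

A *learner* is a randomized program that receives $n$ and outputs a hypothesis as a Boolean circuit. Circuits read the leading binary digits of real inputs. A *sample-based* learner draws examples. An *SQ* learner [Kearns, 1998] submits circuits $\phi(x,y)$ and receives $\mathbb E\phi$ up to a tolerance.

A learner is *$m$-bounded* if its program has at most $\log_2m$ bits, it runs in time at most $m$, and tolerance $1/m$ suffices for it. Every polynomial-time learner is $n^{O(1)}$-bounded.

## 3 Networks with Random Initialization

We now state the main result.

### 3.1 Universality and Equivariance

Let $O$ be orthogonal and $s\in\{\pm1\}$. Replacing $(x,y)$ by $(Ox,sy)$ and $(W^1,a)$ by $(W^1O^\top,sa)$ commutes with training, and preserves the laws of the initialization and the noise. Hence the final error has the same distribution for every such transform of $\mathcal D$. A network can only compete with learners that succeed on all of them.

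Formally, let $\mathcal O_m(\mathcal D)$ consist of the laws of $(\pi(x),sy)$, where $s\in\{\pm1\}$ and the map $\pi$ satisfies
$$\Pr\big(\|\pi(x)-Ox\|>1/m\big)\le 1/m$$
for some orthogonal $O$. An $m$-bounded learner *achieves error $\epsilon$ on $\mathcal D$ up to symmetry* if, on every member of $\mathcal O_m(\mathcal D)$, it outputs a hypothesis of error at most $\epsilon$ with probability at least $1/2$.

**Theorem 1 (Universality up to symmetry).** *There is a continuously differentiable $\sigma^*:\mathbb R\to\mathbb R$ with the following property. For each of GD and SGD, and every $m\ge2$, there are hyperparameters $L,N,B,\eta,R,1/\tau,T\le m^{O(1)}$ such that, for all $n\le m$ and all $\mathcal D$:*

1. *If some $m$-bounded SQ learner achieves error $\epsilon$ on $\mathcal D$ up to symmetry, then GD gives $\operatorname{err}(f_{\theta_T})\le\epsilon+1/m$ with probability at least $1-1/m$.*
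2. *If some $m$-bounded sample-based learner does so, then the same holds for SGD.*

*The functions $\sigma^*$ and $(\sigma^*)'$ grow at most polynomially. They can be evaluated in time polynomial in $|z|$ and the number of digits requested.*

### 3.2 Result Overview

The neurons of a random network are exchangeable, so none can be given a role in advance. Their random biases nevertheless tell them apart. We divide the real line into intervals, and call the interval containing a neuron's initial bias its *type*.

We first show that, under inverse-polynomial noise, the values of $\sigma$ and $\sigma'$ can be prescribed separately. A neuron that receives a steady backpropagated signal can then be steered along a route that depends on its type. Most neurons become *relays*, which pass this signal to the layer below and normalize it, so that errors do not compound with depth.

The update of a weight is the displacement of the receiving neuron's bias times the activity of the sending neuron. Activating one type at a time therefore writes prescribed weights between types, and training assembles a circuit. This circuit then modulates the backpropagated signal so that its mean encodes a statistical query. Other neurons store the answers in their biases. The circuit sees the input through a random linear sketch, from which it recovers the input up to a rotation.

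Theorem 1 has two implications. First, no superpolynomial lower bound that holds for all activation functions and polynomial hyperparameters can exploit more than symmetry and limited precision. Second, the GD statement does not rely on observing individual examples or low-order bits. Its noise hides the sampling error of a polynomially large minibatch.

As with other emulation results, the construction is not practical. The activation function oscillates on a fine scale, and the depth, step size and bias variance are large polynomials. We make no claim about ReLU or tanh networks.

## 4 Strong Learning on the Hypercube

Let $\mathcal F=(\mathcal F_n)$ be a class of functions $\{\pm1\}^n\to\{\pm1\}$, with uniformly distributed inputs. Its *orbit* consists of the functions $x\mapsto s\,g(Px)$, where $g\in\mathcal F_n$, $s\in\{\pm1\}$ and $P$ is a signed permutation matrix. A method *strongly learns* $\mathcal F$ if, for every $c$, it reaches error $n^{-c}$ on each member, with probability $1-o(1)$ and polynomial resources.

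We call a training setup *efficient* if its hyperparameters, including $1/\tau$, are polynomially bounded and polynomial-time computable. Its activation function may depend on $n$. We require $\sigma$ and $\sigma'$ to be polynomial-time computable, with polynomial bounds and Lipschitz constants.

**Theorem 2 (Characterization).** *The following are equivalent:*

- *(a) A polynomial-time SQ learner strongly learns the orbit of $\mathcal F$.*
- *(b) GD with $\sigma^*$ and the hyperparameters of Theorem 1, for $m=n^{O(1)}$, strongly learns $\mathcal F$.*
- *(c) GD in some efficient setup strongly learns $\mathcal F$.*

*The same equivalence holds for sample-based learners and SGD.*

In particular, strong learnability requires no structure among the higher Fourier coefficients of the target.

**Corollary 3.** *Let $g_n$ be polynomial-time computable. Suppose that $|\mathbb E g_n|\ge n^{-c}$, and that the numbers $0,|\mathbb E[g_nx_1]|,\dots,|\mathbb E[g_nx_n]|$ are pairwise at least $n^{-c}$ apart. Then GD with $\sigma^*$ strongly learns $g_n$.*

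## 5 Related Work

The emulations of Abbe and Sandon [2020] and Abbe et al. [2021b] use simple activation functions with a designed architecture and initialization. We use their ideas of saturated gates that training leaves unchanged, and of parameters that store information from gradients. In our setting, training must first build these components from a random network. Running all short programs and selecting the best hypothesis goes back to Goldreich and Ron [1997], and is also used by Abbe and Sandon.

Our work is closest to Abbe and Boix-Adserà [2022], who characterize weak learnability on the sphere for Gaussian initialization, and on the hypercube for symmetric initializations. Theorem 2 treats strong learning, and Theorem 1 applies to arbitrary input distributions. Known strong learning guarantees from random initialization concern particular targets, such as staircase functions [Abbe et al., 2021a], almost-full parities [Abbe et al., 2025] and hierarchical models [Daniely, 2026]. Lower bounds for SGD under additional assumptions are given by Barzilai and Shamir [2026].

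Random initial values distinguish otherwise identical nodes in graph neural networks [Sato et al., 2021; Abboud et al., 2021]. We use the device of Abboud et al., which bins a random real into a discrete identifier, and apply it to biases. Designed activation functions are classical in approximation theory [Maiorov and Pinkus, 1999]. Separate forward and backward functions appear in straight-through estimators [Bengio et al., 2013], whereas here both come from one differentiable function. Our random rounding of query answers is similar to that of Impagliazzo et al. [2022].

## 6 Summary and Outlook

We showed that, for a suitable fixed activation function, full connectivity and Gaussian initialization cost nothing beyond their symmetry, up to polynomial factors. This determines which Boolean function classes such networks can strongly learn. It remains open which regularity conditions on the activation, such as monotonicity or bounded curvature, lead to a strictly smaller class.

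## A Appendix

### A.1 Emulating a Sketch Algorithm

We first prove a version of Theorem 1 in which the algorithm sees its input through a sketch. Throughout, $m$ is sufficiently large, $d=m^{26}$ and $\lambda=m^{-12}$.

A *sketch* is a map $\zeta$ with values in $m^{-41}\mathbb Z^d$ such that
$$\big\|\zeta(x)-V(x-\mu)/\sqrt n\big\|\le\lambda\quad\text{for all }x,$$
for some matrix $V$ with orthonormal columns and some $\mu$ with $\|\mu\|\le\sqrt n$.

A *sketch algorithm* is a randomized algorithm that knows $m$, runs in time $m^{O(1)}$, and outputs a $\pm1$-valued circuit $H$. Its *environment* consists of a sketch $\zeta$, a sign $s$ and, for GD, an oracle. Write $\tilde y=sy$.

- For GD, the algorithm submits $\{0,1\}$-valued circuits $\phi$, and asks for $\mathbb E[\phi(\zeta(x))]$ or $\mathbb E[\phi(\zeta(x))\tilde y]$ within $m^{-39}$.
- For SGD, it receives independent examples $(\zeta(x),\tilde y)$.

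**Lemma 1.** *For every sketch algorithm there are polynomial hyperparameters, an integer $D=m^{O(1)}$ and an activation function on $m\le|z|\le D^2$ with the following property. For all $n\le m$ and $\mathcal D$, training can be coupled with a run of the algorithm in a random environment, independent of the algorithm's coins and examples. With probability at least $1-1/(2m)$, all preactivations stay in this range, and*
$$|f_{\theta_T}(x)-sH(\zeta(x))|\le 1/m$$
*outside a set of mass $1/(2m)$.*

We give the construction and then analyze it in Lemmas 2–6. Step $t$ takes the network from time $t$ to time $t+1$.

#### The target circuit

Pad the algorithm so that it uses exactly $Q$ queries or examples. Training will assemble the following circuit, with $K$ real *signals* $S_1,\dots,S_K$ per layer. The emulation starts at a time $t_*$.

**Layer 2** has four kinds of signals.

- There are $d$ *sensors*, which are affine functions of $x$.
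- *Dithers* are independent random constants.
- *Clock* $i\in\{0,\dots,Q\}$ switches from $0$ to $1$ at time $t_*+i$.
- *Meter* $i\in\{0,\dots,Q-1\}$ stores a number during step $t_*+i$.

Each higher signal $k'$ is a *gate* $\psi(\sum_k w_{k'k}S_k)$ of the preceding layer, with integer weights and continuous $\psi$. Except in layer $L-1$, $\psi$ takes values in $[0,1]$. Unused signals are zero.

**Layer 3** computes the binary digits of $\lfloor m^{41}S+\chi\rfloor$ for every sensor or meter $S$, with a separate dither $\chi$ for each $S$. It also takes the signs of further dithers as coins, and copies the clocks. The step functions used for digits and signs are interpolated within distance $U^{-1/2}$ of the integers, with $U$ chosen below.

**Layers $4,\dots,L-2$** form a Boolean circuit. It reruns the algorithm on the coins and the stored answers, and selects a *mode*:

- Before $t_*$, the mode is 1.
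- At time $t_*+i<t_*+Q$, it evaluates query $i$ on the digits of the sensors. The mode is 1 if $\phi=0$. Otherwise it is 2 for a query without the label, and 3 for a query with the label.
- At time $t_*+Q$, the mode is 4 if $H=1$, and 5 if $H=-1$.

We implement AND by a ramp between $4/3$ and $5/3$, and NOT and copying by ramps between $1/3$ and $2/3$. An AND with one input $0$ thus returns $0$ even if its other input is fractional. The digits of meter $i$ are ANDed with clock $i+1$, and the indicators of modes 2–5 with clock $0$.

**Layer $L-1$** has one gate, which returns the mode minus one, clipped to $[0,4]$.

For SGD, the mode is 3 at each time $t_*+i<t_*+Q$, so meter $i$ stores the current label. Additional signals in layer 4, called *registers*, store the digits of the sensors at that step.

Put $t_*=2L+K+m+5$ and $T=t_*+Q$. Choose $M=m^{O(1)}$ larger than $m^2$, $K$, $L$, $T$ and all $|w_{k'k}|$.

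#### Scales

We choose
$$M\ll U\ll\nu\ll 1/h\ll D\ll R\ll1/\tau\ll1/\xi,$$
each a sufficiently large fixed power of its predecessor, and set
$$N=\nu^4,\qquad B=\nu^{10},\qquad J=\nu^{20},\qquad\kappa=M^{-10},$$
$$\alpha=h^3,\qquad \Omega=D^{3/2},\qquad\eta=\sqrt D/h^2,\qquad A=\eta^3N^2h^3 .$$

We use three error conventions.

- $O^*(X)$ is a quantity of absolute value at most $M^{O(1)}X$.
- $X\approx Y$ means $X=Y(1\pm\nu^{O(1)}h)$.
- A quantity is *negligible* if it is at most $h^{-O(1)}D^{-1/2}$.

The hidden exponents do not depend on later scales, on the layer, or on time.

#### Separating values from derivatives

Let $F$ and $G$ be functions whose bounds and Lipschitz constants are $D^{O(1)}$. Put $\tilde G(z)=G(\xi\lfloor z/\xi\rfloor)$. For integers $k$, define
$$\sigma(z)=F(k\xi)+G(k\xi)(z-k\xi)\qquad\text{on }[k\xi,\,(k+1)\xi-\xi^2],$$
and use cubic Hermite interpolation on the remaining *gaps* of length $\xi^2$. Then $\sigma$ is continuously differentiable, $|\sigma-F|\le\tau$, $|\tilde G-G|\le\tau$, and $\sigma'=\tilde G$ outside the gaps.

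For each example, use the actual forward pass to define *displacements* $\delta$ and *drives* $\omega$:
$$\delta^L_i=-\eta(f-y)a_i\tilde G(z^L_i),\qquad \omega^\ell_j=\sum_iW^{\ell+1}_{ij}\delta^{\ell+1}_i,\qquad \delta^\ell_j=\tilde G(z^\ell_j)\,\omega^\ell_j .$$

**Lemma 2.** *With probability $1-O(1/M)$, the following holds at every step. Up to $\sqrt\tau$ per parameter, the update is*
$$\Delta b^\ell_i=\mathbb E_t[\delta^\ell_i],\qquad \Delta W^\ell_{ij}=\mathbb E_t[\delta^\ell_iu^{\ell-1}_j],\qquad \Delta a_i=-\eta\,\mathbb E_t[(f-y)u^L_i],\tag{1}$$
*provided that, on every example, all preactivations are in the domain of this definition and the vector of integrands has norm at most $\eta R$.*

*Proof.* Fix $x$, a neuron and a time. Its preactivation contains an independent Gaussian summand of standard deviation at least $\tau$: the latest noise on its bias or, at time $0$, the bias itself. The gaps have period $\xi\ll\tau$ and density $\xi$, so the preactivation lies in a gap with probability $O(\xi)$.

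By Markov's inequality, except with probability $O(NLT\sqrt\xi)$, the examples that meet a gap have $\mathbb E_t$-mass at most $\sqrt\xi$ at every step. On all other examples, (1) is exact backpropagation and clipping is inactive. The exceptional examples contribute an error of at most $2\eta R\sqrt\xi\le\tau$. All noise coordinates are at most $\sqrt\tau/2$ with overwhelming probability. ∎

The estimates below bound all integrands by $D^{O(1)}$, so the proviso holds. Errors of size $D^{O(1)}\sqrt\tau$ are negligible, and we write $F,G$ for $\sigma,\tilde G$.

#### Types

Let $I=\lfloor B\nu^{-2}\sqrt{\pi/2}\rfloor$. For $1\le k\le K$, points of $[kI,(k+1)I)$ have *type* $k$, and their negatives have type $-k$. All other points have type $0$. A neuron has the type of its initial bias.

In each layer, the neurons of types $\pm k$ form *group* $k$, and the signal $S_k$ is the sum of their activities. For $i$ in layer 2, let $v_i$ be row $i$ of the initial product $W^2W^1$. Define
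$$r=h\sum_ia_i-\mathbb E_0[y],\qquad s=-\operatorname{sign}(r),$$
$$\Gamma_k=\frac{\sqrt n}{\nu\sqrt d}\sum_{i\in\text{group }k}v_i,\qquad \chi_k=\frac1\nu\sum_{i\in\text{group }k}\operatorname{sign}(b_i),$$
all at initialization. The rows $\Gamma_k$ of $\Gamma$ range over the sensor groups, and the $\chi_k$ over the dither groups.

**Lemma 3.** *With probability $1-O(1/M)$:*

1. *Every group has $\nu^2(1\pm M/\nu)$ neurons. In particular, only an $O^*(\nu^{-2})$ fraction of a layer has nonzero type.*
2. *Every initial bias is at most $B\nu$ in absolute value, and is at distance at least $2\nu$ from $[-m,m]$ and from all type boundaries.*
3. *Initial weights above layer 1 are at most $1$ in absolute value. The rows of $W^1$ and the vectors $v_i$ have norm $O^*(1)$.*
4. *$h/M\le|r|\le2$, and $|\chi_k|\le m$ for every dither.*
5. *The singular values of $\Gamma$ lie in $1\pm3m^{-12.5}$.*

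*Proof.* A neuron belongs to a given group with probability $\nu^{-2}(1+O^*(\nu^{-4}))$, so item 1 follows from Chernoff's bound. The distance condition in item 2 fails with probability $O(NLK\nu/B)$. Since $\sum_ia_i$ is standard normal, $\Pr(|r|<h/M)=O(1/M)$. The rest of items 2–4 are Gaussian and Hoeffding tail bounds.

Given $W^1$ and the types, the rows of $\Gamma$ are independent centered Gaussians. Their covariances are $(1\pm M/\nu)/d$ times the matrix $\frac nN(W^1)^\top W^1$, which is within $O^*(\nu^{-2})$ of the identity. A standard Gaussian $d\times n$ matrix has singular values in $\sqrt d\pm(\sqrt n+\sqrt m)$ with probability at least $1-2e^{-m/2}$. This gives item 5. ∎

#### The functions $F$ and $G$

We specify $F$ and $G$ on disjoint zones, and interpolate linearly in between.

**Sleep zone** ($m\le|z|\le2B\nu$). Put $F(z)=h+\alpha z$, and $G=(U+k)J/\Omega$ at points of type $k$, interpolated within distance $1$ of type boundaries.

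**Calibration zone** ($-h^{-4}\le z\le-J$). With $\rho(z)=(|z|h^3/(UJN))^{1/2}$, put
$$F=\rho^{-1/2},\qquad G=\frac{D}{\eta^5N^3h^6\rho^{3/2}} .$$

**Output zone** ($-6D\le z\le-D/2$). The five modes have the following constants.

| $j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $f_j$ | $N$ | $N$ | $-1/\kappa$ | $1$ | $-1$ |
| $g_j$ | $1/N$ | $(1+\kappa)/N$ | $-\kappa$ | $0$ | $0$ |
| $g_j(f_j-\tilde y)$, up to $2/N$ | $1$ | $1+\kappa$ | $1+\kappa\tilde y$ | $0$ | $0$ |

Put $F=f_j/(NA)$ within $0.4D$ of $-jD$. Within $0.1D$ of $-jD$, put
$$G=\frac{(L-1)\,\Omega\, g_j}{NDh\eta A}.$$
Let $G$ decay linearly to $0$ at distance $0.2D$, and vanish on the rest of the zone.

**Relay zones** ($|z-\ell D|\le D/4$ for $3\le\ell<L$). Put $F=0$ and $G=(\ell-1)D/(Nhz^2)$.

**Routes.** Layer 1 always sleeps, that is, stays in the sleep zone. Layer $\ell\in\{2,\dots,L-1\}$ sleeps through time $t_\ell=2(L-\ell)+1$. Its neurons of type $k$ then follow a route $(p_t)$ of multiples of $J$, starting from
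$$p_{t_\ell+1}=\ell(U+k)J .$$
These starting points are distinct, since $U>2LK$. On the *cell* $|z-p_t|\le J/4$, put
$$G=\frac{p_{t+1}-p_t}{\ell\,\Omega},\qquad F=\begin{cases}1&\text{if }k\ne0\text{ and }t=2L+|k|,\\0&\text{otherwise.}\end{cases}$$

Type $0$ stays in its first cell if $\ell=2$. If $\ell\ge3$, it makes one hop of length $\ell D$ into the relay zone. We call these neurons *relays*.

A nonzero type in group $k'$ first hops to $2M^2UJ$. At step $2L+k$, for $1\le k\le K$, it hops by $w_{k'k}UJ$, where $w=0$ in layer 2. At other steps it waits, which is a hop of nominal length $0$. We adjust each of these hops by at most $4M^3J$, so that it ends in an unused cell. This is possible because there are at most $3M^3$ cells.

**Resting zones.** The route of each nonzero type ends with a hop to the center $p$ of its own resting zone, of radius $2M^3UJ$. The centers are distinct positive multiples of $10M^3UJ$, and are at most $40M^6UJ$. Gates make this hop at step $2L+K+1$, dithers one step later, clock $i$ at step $t_*+i-1$, and meter $i$ at step $t_*+i$. On a resting zone $G=0$, and $F$ is as follows.

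- For a gate, $F=\nu^{-2}\psi((z-p)/(UJ))$, multiplied by $1/h$ in layer $L-1$.
- For a clock, $F=\nu^{-2}$.
- For a dither of type $\pm k$, $F=\pm1/\nu$.
- For a meter whose last hop has planned length $\Lambda\ge UJ$, $F$ is $\nu^{-2}$ times $(z-p)/(\kappa\Lambda)$, the latter clipped to $[-2,2]$.

**Sensors.** A sensor must approach its center more accurately. At step $2L+K+2$ it hops to $p+J$. Let $\rho_j=2^{-j}J$, up to the first index $j^*$ with $\rho_{j^*}\le U\alpha$. Then $j^*=O(\log m)<m$. On $|z-p-\rho_j|\le\rho_j/4$, put
$$F=0,\qquad G=\frac{q_j-z}{2\Omega},$$
where $q_j=p+\rho_{j+1}$ for $j<j^*$, and $q_{j^*}=p$. The sensor rests in $|z-p|\le\rho_{j^*}/4$, where $G=0$ and $F=(z-p)/(\alpha\nu\sqrt d)$.

Registers are described at the end of the proof of Lemma 1.

#### Analysis

We work on the events of Lemmas 2 and 3. The run is *on schedule* up to time $t$ if, up to that time and for every $x$, each neuron below layer $L$ lies in its prescribed cell or zone, and each sleeping neuron is within $\nu$ of its initial bias. This holds at time $0$. On schedule, the activities in layers $1,\dots,L-2$ are $O(1)$, and
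$$v(x):=1+h\sum_ju^{L-1}_j\in[0.99,\,5.01].$$

**Lemma 4.** *Suppose that the run is on schedule up to time $t\ge3$. There is a function $\gamma_t(x,y)$ with $|\gamma_t|\le2$ such that, for all $j$,*
$$\omega^{L-1}_j=(L-1)\,\Omega\,(\gamma_t\pm\sqrt h).$$
*If $v(x)$ is within $1/20$ of a mode $j$, then*
$$f(x)=sf_j(1+O^*(\nu^{-2})),\qquad \gamma_t=g_j(f_j-\tilde y)+O^*(\nu^{-2}).$$

*Proof.* We follow the first three steps.

*Step 0.* All activities are $h(1\pm\nu^{O(1)}h^2)$. Since $|r|\ge h/M$, equation (1) gives $a_i\approx-\eta hr$. The displacements $\delta^L_i=O(\eta UJ/\Omega)$ are negligible.

*Step 1.* Now $f\approx Nha_i$, which dominates $y$. As $\eta Nh^2=N\sqrt D$, the new output weights satisfy $a_i\approx\eta^2Nh^3r$. A neuron of type $k$ in layer $L$ moves by
$$\delta^L_i\approx-\frac{\eta^3Nh^3r^2(U+k)J}{\Omega}=-\frac{Nr^2(U+k)J}{h^3}.$$
It lands in the calibration zone, with $\rho(z_i)\approx|r|(1+k/U)^{1/2}$.

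*Step 2.* By Lemma 3(1), $f=\eta^2N^2h^3r|r|^{-1/2}(1+O^*(\nu^{-2}))$. Substituting in (1), the unknown $|r|$ cancels. The new output weight is $sA$ and the new bias $\beta_i$ is $-D$. Both hold up to a factor $1+O^*(1/U)$, and up to a factor $1+O^*(\nu^{-2})$ for type $0$. Layer $L-1$ has slept so far, so $W^L_{ij}\approx\beta_ih$.

*Later steps.* As long as these relations persist, $z^L_i\approx\beta_iv(x)$. All these preactivations are in the output zone, within $O^*(D/U)$ of each other. If one of them has $G\ne0$ near $-jD$, then all have $F=f_j/(NA)$, and so $f=sf_j(1+O^*(\nu^{-2}))$. The same formula holds whenever $|v(x)-j|\le1/20$. Define
$$\gamma_t=\frac{1}{(L-1)\Omega}\sum_i\beta_ih\,\delta^L_i .$$
Substituting $G$ gives all the claimed estimates, as well as $|\delta^L_i|\le h^{-O(1)}\sqrt D$. Over $T$ steps, the relative changes of $b^L_i$, $W^L_{ij}$ and $a_i$ are therefore negligible, and the relations persist. ∎

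**Lemma 5.** *Suppose that the run is on schedule up to time $t$. If $2\le\ell<L$ and $t\ge t_\ell$, then*
$$\omega^\ell_j=\ell\,\Omega\,(\gamma_t\pm U/\nu^2)\tag{2}$$
*for every neuron and example. If $\ell=1$ or $t<t_\ell$, then $\delta^\ell_j$ is negligible. Relays enter their zones and stay there.*

*Proof.* We argue by induction on time and, within a step, downwards on $\ell$. We prove the stronger statement
$$\omega^\ell_j=\ell\,\Omega\,c_\ell\big(\gamma_t\pm(L-\ell)\sqrt h\big),\qquad|c_\ell-1|\le U/(4\nu^2),\tag{3}$$
where $c_\ell$ does not depend on $t$, $j$ or the example. Lemma 4 gives (3) with $c_{L-1}=1$.

Let $\ell\ge3$. At step $t_\ell+1$ no gate is active, so $v\approx1$ and $\gamma=1+O^*(\nu^{-2})$. Relay $i$ thus acquires the bias
$$\beta_i=\ell Dc_\ell(1+O^*(\nu^{-2})).$$
Layer $\ell-1$ is asleep, so $W^\ell_{ij}\approx\beta_ih$ for all $j$. Afterwards $|\delta^\ell_i|\le h^{-O(1)}\sqrt D$, so $W^\ell_{ij}\approx\beta_ih$ and $z^\ell_i\approx\beta_i$ persist. In particular, the relay stays in its zone. Put
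$$c_{\ell-1}=\frac{c_\ell}{N}\sum_{\text{relays }i}\frac{\ell D}{\beta_i}.$$
The factor $c_\ell$ cancels, so $c_{\ell-1}=1+O^*(\nu^{-2})$ with a bound independent of $\ell$.

For $t\ge t_\ell+2=t_{\ell-1}$, the relays contribute
$$\sum_{\text{relays }i}W^\ell_{ij}\,G(z^\ell_i)\,\omega^\ell_i=(\ell-1)\,\Omega\,c_{\ell-1}\Big(\gamma_t\pm\big((L-\ell)\sqrt h+\nu^{O(1)}h\big)\Big)$$
to $\omega^{\ell-1}_j$. All other neurons have $|G|\le\nu^{O(1)}/\Omega$ throughout. Their displacements, their weights, and hence their total contribution are at most $\nu^{O(1)}$. This proves (3).

Finally, consider the highest layer $\ell<L$ with $\ell=1$ or $t<t_\ell$. The layer above it has weights at most $h^{-O(1)}$ and displacements at most $h^{-O(1)}D$. Hence $|\delta^\ell_j|\le h^{-O(1)}D/\Omega$, which is negligible. Each lower layer multiplies this bound by $\nu^{O(1)}/\Omega<1$. ∎

**Lemma 6.** *Suppose that the run is on schedule up to time $t$, and that all steps $t'\le t$ satisfy*
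$$\gamma_{t'}=1+O^*(\nu^{-2})\ \text{ if }3\le t'<t_*,\qquad|\mathbb E_{t'}\gamma_{t'}-1|\le2\kappa\ \text{ if }t'\ge t_*.\tag{4}$$
*Then it is on schedule up to time $t+1$. Moreover, once the groups concerned are at rest:*

1. *Sensor $k$ has signal $\langle\Gamma_k,x-\mu\rangle/\sqrt n+O^*(1/U)$, where $\mu$ is the mean input of the sensors' last step.*
2. *Meter $i$ has signal $(\mathbb E_{t_*+i}\gamma_{t_*+i}-1)/\kappa+O^*(1/U)$. Dithers and clocks have signals $\chi_k$ and $1$, with the same error.*
3. *Every neuron of gate $k'$ satisfies $(z-p)/(UJ)=\sum_kw_{k'k}S_k+O^*(1/U)$.*

*Proof.* Lemmas 3 and 5 cover sleeping neurons and relays in their zones.

*Routes.* On a cell, $G$ is constant, and the same is true near the initial bias. By (1), (2) and (4), each hop before $t_*$ has its planned length up to a factor $1\pm2U/\nu^2$. This includes the hop out of the sleep zone. Apart from the hops into relay zones, planned lengths are $O^*(UJ)$. Waiting hops after $t_*$ have length at most $4M^3J$ and relative error at most $3\kappa$. So the bias differs from $p_t$ by at most
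$$B\nu+O^*(U^2J/\nu^2)+12\kappa M^4J\le J/8 .$$

While a neuron is in a cell, the layer below is asleep, or silent, or has exactly one active group. That group has not been active since it woke, so its outgoing weights to the neuron are still at most $2$. The weights from a sleeping layer are also at most $2$. Thus $|z-b|\le3N<J/8$, and the neuron lies in the correct cell for every $x$.

*Last hops.* A meter lands at
$$p+\Lambda(\mathbb E_t\gamma_t-1)\pm(J+\Lambda U/\nu^2),$$
which is inside its resting zone. The same estimate places clocks and dithers in theirs. Item 2 follows from the definition of $F$ and Lemma 3(1).

*Sensors.* The weights into layer 2 change by at most $\nu^{O(1)}h$ in total, and layer 1 changes negligibly. Hence, at all times,
$$z^2_i(x)-z^2_i(x')=\alpha\big(\langle v_i,x-x'\rangle\pm\nu^{O(1)}h\big).$$
In the cell around $p+\rho_j$, we have $\delta_i=(q_j-z_i)(1\pm2U/\nu^2)$. The accompanying weight update changes $z_i$ by $O(Nh^2\rho_j)$. After this step, therefore,
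$$z_i(x)=q_j+\alpha\langle v_i,x-\mathbb E_tx\rangle+O(U\rho_j/\nu^2).$$
The middle term is $O^*(\alpha)$, while $\rho_j\ge U\alpha/2$. So the neuron reaches its next cell. After the last step the error term is $O(\alpha U^2/\nu^2)$. Summing $F$ over the group gives item 1, with error $O(U^2/\nu)$.

*Gates.* Between waking and the time at which gates rest, group $k$ is active only at step $2L+k$, with activity $1$. By (1), its weights into a neuron of group $k'$ equal that neuron's displacement at this step, up to an additive $2$. This displacement is $w_{k'k}UJ+O^*(J)$. At rest, the neuron's parameters change negligibly.

Proceeding upwards from layer 2, all incoming signals are at most $M$ in absolute value. Hence
$$z=p+UJ\sum_kw_{k'k}S_k+O^*(J).$$
This point is in the resting zone, which proves item 3. ∎

*Proof of Lemma 1.* We first treat GD. Define an ideal run of the algorithm with sign $s$ and sketch
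$$\zeta_k(x)=m^{-41}\big\lfloor m^{41}\langle\Gamma_k,x-\mu\rangle/\sqrt n+\chi_k\big\rfloor,$$
where $\chi_k$ now denotes the dither assigned to sensor $k$. A query with true value $e$ is answered by $m^{-41}\lfloor m^{41}e+\chi\rfloor$, using the dither of its meter. The coins are the signs of the remaining dithers, with ties broken at random.

By Lemma 3 this is a valid environment, with $V$ the polar factor of $\Gamma$. Given the initial weights and the absolute values of the biases, the dithers are independent and symmetric. So the coins are fair and independent of the environment.

A dither takes values spaced $2/\nu$ apart, each with probability $O(1/\nu)$. For every fixed $e$ and every $w\ge1/\nu$, it follows that
$$\Pr\big(|\chi|\le m\text{ and }\operatorname{dist}(e+\chi,\mathbb Z)\le w\big)=O(mw).\tag{5}$$
Call $x$ *clear* if every argument of a floor in $\zeta(x)$ is at distance at least $2U^{-1/2}$ from $\mathbb Z$. Except with probability $O(1/M)$, two facts hold:

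- The unclear inputs have mass at most $U^{-1/4}$, by (5) and Markov's inequality.
- All coin dithers, and the arguments of the floors in all ideal answers, are at distance at least $U^{-1/8}$ from $\mathbb Z$. Here (5) applies because each ideal query is independent of its own dither.

We now prove by induction that (4) holds and that the network follows the ideal run. Before $t_*$, either the gates are inactive or clock $0$ forces mode 1 on every input. Lemma 4 then gives (4).

Consider step $t_*+i$, and assume that the earlier answers are stored correctly. By Lemma 6, on every clear input the circuit reads $\zeta(x)$, the coins and these answers exactly, and selects the intended mode. On other inputs $|\gamma|\le2$. If $e$ is the true value of the ideal query, Lemma 4 gives
$$\mathbb E\gamma_{t_*+i}=1+\kappa e+O(U^{-1/4}).$$
Thus (4) holds, and meter $i$ stores $e+O^*(U^{-1/4})$. This error is far below the margin $U^{-1/8}$, so layer 3 reads the ideal answer from then on. At time $T$, Lemma 4 gives $f(x)=sH(\zeta(x))(1+O^*(\nu^{-2}))$ on all clear inputs.

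For SGD, Lemmas 2–6 apply as stated. Now $s$ and $\mu$ depend on examples drawn before $t_*$, which are independent of the dithers and of the later examples. By (5), all $Q$ later examples are clear with probability $1-O(1/M)$. The argument above shows that the meters store their labels.

It remains to describe the registers. A register has weight $1$ from one digit in layer 3. Instead of resting, it keeps hopping through fresh zones of the size and spacing of resting zones, with $F=0$ and $G$ constant on each. By (4), its bias accumulates an error of $O(\kappa M^7UJ)$. The activities in layer 3 are now $O(\nu^{-2})$, so the weights acquired during these hops change its preactivation by only $O^*(UJ/\nu^2)$.

At its recording step, the register therefore lies within $UJ/8$ of $p+UJ\cdot\text{digit}$. On these two disjoint intervals, choose $G$ to send it to two different resting zones, with $F=0$ and $F=\nu^{-2}$ respectively. The circuit then receives the $Q$ examples exactly, and the conclusion follows as for GD. ∎

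### A.2 Proof of Theorem 1

We next recover the input from its sketch.

**Lemma 7.** *Given $n$, a sketch algorithm can compute a map $\pi$, depending on $x$ only through $\zeta(x)$, such that the law of $(\pi(x),\tilde y)$ belongs to $\mathcal O_m(\mathcal D)$. With examples, it fails with probability at most $2^{-m}$.*

*Proof.* Let $\hat x=x/\sqrt n$ and $\varphi=(1,\|\zeta\|^2,\zeta)$, so $\|\varphi\|=O(1)$. Let $\Phi$ be the fixed symmetric matrix with $\varphi^\top\Phi\varphi'=1-\|\zeta-\zeta'\|^2/2$. Since $\hat x$ and $\hat x'$ are unit vectors, this value is $\langle\hat x,\hat x'\rangle+O(\lambda)$.

The unknown matrix $P=(\mu/\sqrt n,\;0,\;V^\top)$ has norm at most $2$ and satisfies $\|P\varphi-\hat x\|\le\lambda$. With $\Sigma=\mathbb E\varphi\varphi^\top$ and independent inputs $x,x'$,
$$\big\|\Sigma^{1/2}(\Phi-P^\top P)\Sigma^{1/2}\big\|_F^2=\mathbb E\big(\varphi^\top(\Phi-P^\top P)\varphi'\big)^2=O(\lambda^2).$$

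Estimate the entries of $\Sigma$ within $\lambda/(d+2)$, by sampling or by querying binary digits, and add $2\lambda$ to the diagonal. The result $\hat\Sigma$ exceeds $\Sigma$ by a symmetric matrix with eigenvalues in $[\lambda,3\lambda]$. We use the inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive semidefinite matrices. It shows that $\hat\Sigma^{1/2}\Phi\hat\Sigma^{1/2}$ is within $O(\sqrt\lambda)$ of $Z^\top Z$ in operator norm, where $Z=P\hat\Sigma^{1/2}$.

Keep the positive parts of the $n$ largest eigenvalues of $\hat\Sigma^{1/2}\Phi\hat\Sigma^{1/2}$. By Weyl's inequality, this gives a matrix $C$ with $n$ rows and $\|C^\top C-Z^\top Z\|=O(\sqrt\lambda)$.

Write $|C|=(C^\top C)^{1/2}$. The trace norm of $CZ^\top$ equals that of $|C||Z|$, which is at least $\operatorname{tr}(|C||Z|)$. Hence
$$\min_{O\text{ orthogonal}}\|C-OZ\|_F^2\le\big\||C|-|Z|\big\|_F^2=O(n\sqrt\lambda),$$
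where we used that $|C|-|Z|$ has rank at most $2n$.

Put $\pi(x)=\sqrt n\,C\hat\Sigma^{-1/2}\varphi$. Since $\Sigma\preceq\hat\Sigma$, we obtain
$$\mathbb E\|\pi(x)-Ox\|^2=O(n^2\sqrt\lambda)=O(m^{-4}).$$
Markov's inequality completes the proof. All matrix computations need only inverse-polynomial accuracy. ∎

*Proof of Theorem 1.* Consider the following sketch algorithm. For every candidate dimension up to $m$, it computes the map of Lemma 7. It then runs every program of at most $\log_2m$ bits on $(\pi(x),\tilde y)$, for $m$ steps and with $m$ independent repetitions. A query $\phi(\pi(x),\tilde y)$ is a linear combination of four queries of the permitted form. Finally, it estimates the errors of all resulting hypotheses within $1/(4m)$, and returns the best.

Under the assumption of the theorem, its output has error at most $\epsilon+1/(2m)$ with respect to $\tilde y$, with probability at least $1-1/(2m)$, in every environment. Lemma 1 gives the claimed bound, for an activation function $\sigma_m$ defined on $m\le|z|\le D(m)^2$.

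To obtain one function, take $m_1$ large and $m_{k+1}=D(m_k)^2+1$. Use the GD construction for odd $k$ and the SGD construction for even $k$. The domains are disjoint. Join the functions by cubic interpolation to obtain $\sigma^*$.

For a given $m$, use the first $m_k\ge m$ of the required parity. Then $m_k=m^{O(1)}$, and the assumption for $m$ implies the assumption for $m_k$. Block $k$ starts at $|z|=m_k$, can be constructed in time $m_k^{O(1)}$, and has values and derivatives at most $m_k^{O(1)}$. This gives the last sentence of the theorem. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* **(a) ⇒ (b).** By Theorem 1, it suffices to learn from inputs $x'$ that are within $1/m$ of $Ox$ outside mass $1/m$, where $m$ is a sufficiently large power of $n$. We clip $x'$ to norm $2\sqrt n$, and undo the rotation using fourth moments, as in independent component analysis [Frieze et al., 1996].

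For uniform $x\in\{\pm1\}^n$, a vector $g$ and $w=O^\top g$, direct expansion gives
$$\|g\|^2\,\mathrm{Id}+2gg^\top-\mathbb E\big[\langle g,Ox\rangle^2(Ox)(Ox)^\top\big]=2\,O\operatorname{diag}(w_i^2)\,O^\top .$$
For standard Gaussian $g$, the numbers $w_i^2$ are pairwise at least $n^{-6}$ apart with probability $1-O(1/n)$. The left side can be estimated from $x'$ to any prescribed inverse-polynomial accuracy. By the Davis–Kahan theorem, its eigenvectors give the columns of $O$ within $1/(10n)$, up to order and sign.

The signs of their inner products with $x'$ then equal one fixed signed permutation of $x$, outside mass $1/m$. We run the learner from (a) on these decoded inputs. For large $m$, the exceptional mass is within its tolerance or, for examples, is missed with probability $1-o(1)$.

**(b) ⇒ (c).** By Lemma 1, with probability $1-o(1)$ the run only uses $\sigma^*$ on an interval of polynomial length. Flatten $\sigma^*$ smoothly outside this interval.

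**(c) ⇒ (a).** By the equivariance of Section 3.1, training succeeds on the whole orbit. Each coordinate of the clipped gradient is bounded by $R$. It can be computed to any inverse-polynomial accuracy from polynomially many digits of the parameters. Statistical queries for GD, or the current example for SGD, thus give the mean clipped gradient within Euclidean distance $\tau/(\eta Tn)$.

Two Gaussians with covariance $\tau^2\,\mathrm{Id}$ and means $v,v'$ have total variation distance at most $\|v-v'\|/\tau$. The simulated trajectory is therefore within total variation distance $1/n$ of the true one. The learner outputs the sign of a $1/4$-accurate approximation of the final network. ∎

*Proof of Corollary 3.* Estimate $\mathbb Eg_n$ and all $\mathbb E[g_nx_i]$ by evaluating $g_n$ on random inputs. Estimate $\mathbb Ey$ and all $\mathbb E[yx_i]$ by statistical queries. Use accuracy $n^{-c}/10$ throughout.

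For a member $y=s\,g_n(Px)$ of the orbit, comparing the two means determines $s$. Matching the absolute values of the other coefficients determines the permutation in $P$, and comparing their signs determines its signs. This identifies the target exactly, so Theorem 2 applies. ∎
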